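# On the Estimation of *A Priori* Information for Near-Best Sparse Approximation with Wavelets and Footprints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted pursuits were proposed as a way to exploit highly coherent dictionaries, but their guarantees depend on how well the weights agree with the unknown optimal support. This report shows how to compute reliable weights from the signal alone. The dictionary is any finite union of continuous, compactly supported orthonormal wavelet bases, together with the footprints of piecewise polynomial singularities. For every signal, $O(N\log N)$ operations solve the subset selection problem up to a constant factor. In polynomial time, $O(m\log(1/\epsilon))$ atoms are found whose error is at most $1+\epsilon$ times the best $m$-term error. No assumption is made on coherence, conditioning, separation or randomness. Conversely, Weighted-OMP and Weighted-BPDN lose a factor of order $\log N$ in sparsity under every signal-independent choice of weights.

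**Index Terms**

Sparse Approximations, Coherent Dictionaries, Unions of Wavelet Bases, Footprints, *A Priori* Knowledge, Weighted Pursuits, Lebesgue Inequalities.

## I. Introduction

The benchmark for approximating a signal $f$ over a dictionary with synthesis matrix $D$ is

$$\sigma_m(f)=\min\{\|f-D\mathbf c\|_2:\ \|\mathbf c\|_0\le m\}.\tag{1}$$

In an orthonormal basis, thresholding attains it. A redundant dictionary can make $\sigma_m(f)$ much smaller, but this helps only if the corresponding atoms can be found.

Divorra Escoda, Granai and Vandergheynst [1] observed that the dictionaries suited to natural signals are too coherent for the classical recovery theory. They proposed to guide Orthogonal Matching Pursuit (OMP) and Basis Pursuit Denoising (BPDN) with weights estimated from the signal. Their test case joins the Symmlet-4 basis and its footprints [2], and an edge detector supplies the weights. The experiments show a gain. However, the sufficient conditions of [1] fail for this dictionary even with ideal weights, and the analysis of practical estimators is left open.

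We give an estimator that succeeds on every signal. It also handles several wavelet bases at once. In that case a single atom of one basis may need of the order of $N$ atoms of another, and a sparse combination can be far smaller than its terms. The main results are:

- A deterministic $O(N\log N)$ algorithm for subset selection over these dictionaries, optimal up to a constant factor.
- A polynomial-time approximation with $O(m\log(1/\epsilon))$ atoms and error at most $(1+\epsilon)\sigma_m(f)$, and weights that give Weighted-OMP the same guarantee.
- A proof that weights chosen without seeing the signal cannot achieve this.

## II. Sparse Approximation over Wavelets and Footprints

### A. The Dictionary

Signals are real sequences on $\mathbb Z$ supported in $[0,N)$, with $N=2^J$, and $\|\cdot\|$ is the $\ell_2(\mathbb Z)$ norm. The following elements are used throughout.

- There are $p\ge1$ orthonormal filters, indexed by $a$, with supports $\{0,\dots,L_a\}$. Their scaling functions $\varphi^a$ are continuous, have orthonormal integer translates, and generate distinct multiresolution analyses. Wavelet $a$ has exactly $q_a$ vanishing moments. We set $L=\max_aL_a$.
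- The discrete scaling vectors are $\varphi^a_{j,k}$, with $\varphi^a_{0,k}=\delta_k$. Their finite or infinite combinations at level $j$ form $V_j^a$, with the usual local projector $P_j^a$. The wavelets of level $j$ span the complement of $V^a_{j+1}$ in $V^a_j$. They have $O(2^j)$ nonzero samples, each of size $O(2^{-j/2})$, and they annihilate polynomials of degree less than $q_a$.
- An integer $1\le q\le q_1$ is fixed. Unless a degree is specified, *polynomial* means of degree less than $q$. The footprints are $g_{t,d}=(\mathrm{Id}-P_J^1)H_{t,d}$, where $H_{t,d}(x)=(x-t)^d1_{x\ge t}$, $t\in\mathbb Z$ and $0\le d<q$.
- $\mathcal C$ is the space of sequences in $\sum_aV_J^a$ supported in $[-bN,bN)$, where $b$ is a large constant depending on $L$. Its dimension is bounded.
- Constants, including those implied by $\lesssim$, depend only on the filters and on $q$. Arithmetic is exact.

The dictionary $\mathcal D$ consists of all wavelets of levels $0\le j<J$, all footprints, and the scaling vectors of level $J$. If $p>1$, it also contains a basis of $\mathcal C$. Symmlet-4 with $p=q=1$ gives the dictionary of [1], here with zero extension of the signal at the boundary.

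### B. Known Guarantees

Adjacent normalized Heaviside footprints have inner product $1-O(1/N)$. Moreover, a finest-level wavelet of the first basis is a combination of $O(1)$ footprints. Thus the results for OMP under incoherence [3], [4] or restricted isometry [5] do not apply.

For general dictionaries, near-best approximation is computationally hard [6], and there is a conditional barrier in terms of the restricted condition number [7]. Guarantees for arbitrary dictionaries are known when the support is random [8]. Best-basis search [9] competes only with orthogonal families of atoms. Banded or tree-like structure is exploited in [10], with a running time that depends on the condition number, and in [11], for random-design regression. Morphological component analysis [12] separates a signal into layers adapted to different transforms, as we do. We know of no earlier polynomial-time algorithm that attains error $O(\sigma_m(f))$ with $O(m)$ atoms of $\mathcal D$ for all $f$, even when $p=q=1$.

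Two tools are borrowed. The first is the median pyramid, studied by Donoho and Yu [13]. The second is the growth and pruning of clusters due to Goemans and Williamson [14], used for graph sparsity in [15] and, in a related form, for decoding in [16].

## III. Estimating *A Priori* Information from the Signal

### A. Influence on Sparse Approximations

***Theorem 1:*** Given $f$ and $\tau>0$, Algorithm 1 below uses $O(N\log N)$ operations and returns a combination $G$ of $\#G$ atoms such that

$$\|f-G\|^2+\tau^2\,\#G\ \le\ C\min_{m\ge0}\big\{\sigma_m(f)^2+\tau^2(m+1)\big\}.\tag{2}$$

***Theorem 2:*** Given $f$, $m\ge1$ and $0<\epsilon<1/2$, one can compute in polynomially many operations a set $S$ of at most $Cm\log(1/\epsilon)$ atoms with

$$\operatorname{dist}(f,\operatorname{span}S)\le(1+\epsilon)\,\sigma_m(f).\tag{3}$$

Weighted-OMP selects an atom maximizing $w_i|\langle r,g_i\rangle|$, where $r$ is the residual and the atoms are normalized.

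***Corollary 1:*** Give weight $1$ to the atoms of $S$ and a sufficiently small weight $\beta>0$ to all others. Then Weighted-OMP reaches error $(1+\epsilon)\sigma_m(f)$ within $Cm\log(1/\epsilon)$ steps.

*Proof:* Subsets of $S$ produce finitely many residuals. Hence, for small $\beta$, the algorithm selects from $S$ until its residual is orthogonal to $S$. ■

The difficulty in Theorem 1 is that the features of a signal cannot be treated one at a time. A local feature may need wavelets at many scales, while several features together need very few because their coarse components cancel. The algorithm first locates the features. It then groups them until the coarse component of each group is cheap to represent.

### B. Preliminary Propositions

***Definition 1:*** A *cell* of level $j$ is an interval $I=[2^jk,2^j(k+1))$. A *tuple* of level $j$ is $u=(u^1,\dots,u^p)$ with $u^a\in V_j^a$. We write $\bar u=\sum_au^a$, and $P_j$ acts on tuples componentwise. The coefficients of $u$ are taken with respect to the vectors $2^{j/2}\varphi^a_{j,k'}$, and those with $k-L_a<k'\le k$ are *active* on $I$.

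Let $\mathcal N$ be the space of tuples of polynomials with $\deg u^a<q_a$ and $\deg\bar u<q$. Its elements are tuples of every level. Let $[u]_I$ be the Euclidean distance from the active coefficients of $u$ to those of $\mathcal N$.

The next lemma, proved in the Appendix, says that the bases can be told apart locally, up to $\mathcal N$.

***Lemma 1:*** There is a constant $j_0\ge3$ such that, for $j\ge j_0$:

1. If $E$ is one of the eight equal subintervals of a cell $I$ of level $j$, then $[u]_I\lesssim2^{-j/2}\|\bar u-\pi\|_{\ell_2(E)}$ for every polynomial $\pi$.
2. An element of $\mathcal N$ is determined by the coefficients active on both of two adjacent cells. Up to a constant, these bound its coefficients and values within any bounded number of cells.

We assume $J>j_0$, since otherwise every signal needs $O(1)$ atoms.

Call a tuple *admissible* if it vanishes far to the left and equals an element of $\mathcal N$, its *tail*, far to the right. Put $|u|_j=\sum_I[u]_I$, summed over the cells of level $j$.

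Let $n_k\in\mathcal N$ be the least squares fit to the coefficients of $u$ active on both cells $k-1$ and $k$. For the $k$th cell $I$, define the *term* $t_I(u)$ by its coefficients. They are zero at indices below $k$, those of $u-n_k$ at index $k$, and those of $n_{k+1}-n_k$ at indices above $k$. Thus $t_I(u)$ vanishes to the left of the *core* $[2^jk,2^j(k+L))$ and equals its tail to the right of it.

Admissible tuples have the following properties.

- **(a)** The term $t_I(u)$ depends linearly on the coefficients active on $I$, and $|t_I(u)|_j\lesssim[u]_I$. Also $u=\sum_It_I(u)$.
- **(b)** There is a constant $\kappa\ge1$ with $|u|_{j-1}\le\kappa|u|_j$ and $|P_{j+1}u|_{j+1}\le\kappa|u|_j$, whenever the levels involved are at least $j_0$.
- **(c)** Suppose $u$ vanishes to the left of an interval of length $O(2^j)$ and equals its tail to the right of it. Then all components of $u$ and of its tail are $O(|u|_j)$ within distance $O(2^j)$ of that interval.

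Indeed, $t_I$ annihilates $\mathcal N$, and the sum in (a) telescopes. By part 2 of Lemma 1, on boundedly many consecutive cells $u$ is within $O(\sum[u]_I)$ of a single element of $\mathcal N$. This gives (c). It also gives (b), because refinement and coarsening are local, bounded, and preserve $\mathcal N$.

### C. The Estimation Algorithm

Form a graph on the cells of levels $j_0,\dots,J$ by joining each cell to its parent and to its two neighbors.

***Definition 2:*** For a finite connected set $A$ of cells, $j_-(A)$ is its lowest level. The level $j_+(A)$ is the least one at which all cells of $A$ have their ancestors (possibly themselves) among two adjacent cells. The *height* is $h(A)=j_+-j_-+1$.

Both levels are determined by four *extreme* cells: a lowest, a highest, a leftmost and a rightmost one. We have $h(A)\lesssim|A|\le2^{h(A)+1}$. The constant $B$ below is fixed in Lemma 4.

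**Algorithm 1** Estimation of the support

1. *Local fits.* On each eighth of each cell $I$, fit $f$ in least squares by $\bar u$, with $u$ of the level of $I$. By Lemma 1 the active coefficients are unique modulo $\mathcal N$, and we take their representative of least norm. Let $c_I$ be a coordinatewise median of the eight results.

2. *Details.* Put $s_j=\sum_It_I(c_I)$, summed over level $j$, and $s_{J+1}=0$. The *detail* of a cell $I$ of level $j$ is $d_I=t_I(s_j-s_{j+1})$. The cell is *kept* if $|d_I|_j>\tau2^{-j/2}$. For a set $A$ of cells, $w_A$ is the sum of its kept details.

3. *Growth.* Start with every cell as its own cluster. A cluster $A$ is *active* if $j_-(A)>j_0$, $j_+(A)<J$ and
$$|P_{j_+}w_A|_{j_+}>B^{h(A)}\,\tau\,2^{-j_+/2}.\tag{4}$$
In each round, open all edges leaving active clusters and merge the clusters they join. Maintain a spanning forest of the opened edges. Stop when no cluster is active.

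4. *Pruning.* Fix extreme cells of a final cluster $A$. Repeatedly delete from its tree any earlier inactive cluster that contains none of these cells and is attached by exactly one remaining edge. What is left is a *piece* $T$. Treat each maximal deleted cluster recursively, with its own extreme cells. Ignore pieces without kept cells.

5. *Layers.* For each piece $T$, let $(\pi^a)$ be the tail of $w_T$. Let $x$ be the left end of its leftmost ancestor of level $j_+$. Define:
   - If $j_+\ge J$, then $W_T^a=w_T^a$.
   - If $j_+<J$ and $j_->j_0$, then $W_T^a=w_T^a-\pi^a1_{[x,\infty)}$.
   - If $j_+<J$ and $j_-=j_0$, then $W_T^a=w_T^a-\pi^a1_{[x,\infty)}-\zeta^a$. Here $\zeta^a$ has $O(1)$ nonzero samples, within distance $O(2^{j_+})$ of $x$, and is chosen so that $P^a_{j_+}W_T^a=0$.

   Put $U^a=\sum_TW_T^a$. Obtain $\hat U^a$ by removing from $U^a$ its wavelet coefficients in basis $a$ of modulus at most $\tau$.

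6. *Footprints.* Segment $f-\sum_a\hat U^a$ from left to right into maximal intervals on which a polynomial fits with squared error at most $\tau^2$. Let $\Pi$ be the resulting piecewise polynomial. Return $G=\sum_a\hat U^a+\Pi$.

The sequence $\zeta^a$ exists because $w_T^a-\pi^a1_{[x,\infty)}$ is supported within distance $O(2^{j_+})$ of $x$. The vectors $P^a_{j_+}\delta_t$, for $t$ in that range, span a space of bounded dimension, and a basis can be chosen among them.

All nonzero details, and the cells reached from them, lie in a window of length $O(N)$ around the signal. Outside a slightly larger window, the function in Step 6 is zero on the left and a polynomial on the right. These two parts are fitted exactly.

### D. Reliability of the Estimate

Fix $m$ and a best $m$-term approximant $f_\Gamma$ with atom set $\Gamma$. Put

$$e=f-f_\Gamma,\qquad n=1+m+\|e\|^2/\tau^2 .$$

We must show that $\#G\lesssim n$ and $\|f-G\|^2\lesssim\tau^2n$.

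Write $f_\Gamma$ as the sum of its wavelets, a piecewise polynomial with at most $m$ knots, and $\bar s_J^\Gamma$, where $s_J^\Gamma$ is an admissible tuple of level $J$. For atoms from $\mathcal C$, such a tuple exists by Lemma 1. Let $s_j^\Gamma$ be $s_J^\Gamma$ plus the wavelet terms of $f_\Gamma$ of level at least $j$, each placed in its own component.

For $I$ of level $j<J$, let $\omega_I$ collect those wavelet terms of level $j$ whose support starts in $I$. At level $J$, put $\omega_I=t_I(s_J^\Gamma)$.

***Definition 3:*** Let $c_0>0$ be a small constant. A cell $I$ of level $j$ is *bad* if at least one of the following holds:

1. $\omega_I\ne0$.
2. At least four eighths of $I$ contain a knot or meet a wavelet of $\Gamma$ of level below $j$.
3. The mean of $|e|$ on $I$ exceeds $c_0\tau2^{-j/2}$.

Put $\Delta_I=t_I(c_I)-t_I(s_j^\Gamma)$, so that $s_j-s_j^\Gamma=\sum_I\Delta_I$. For a cell $I'$ of level $j$,

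$$d_{I'}=t_{I'}\Big(\sum_{I\text{ of level }j}(\omega_I+\Delta_I)-\sum_{I\text{ of level }j+1}\Delta_I\Big).\tag{5}$$

In (5), a cell $I$ contributes only to details within a constant graph distance $\rho\ge1$ of it. If its level lies strictly between $j_0$ and $J$, its contributions add up to $\omega_I+\Delta_I-\Delta_I=\omega_I$. This cancellation is exact, however large $\Delta_I$ is.

***Lemma 2:*** There are $O(n)$ bad cells and $O(n)$ kept cells. If $I$ has level $j$ and is not bad, then $|\Delta_I|_j\lesssim c_0\tau2^{-j/2}$.

*Proof:* There are $O(1+m)$ cells of the first kind.

For the second kind, each wavelet meets $O(1)$ cells of higher level whose eighths are no longer than its support. In any other cell of this kind, four eighths contain a point of $Y$, the set of knots and endpoints of wavelet supports. Such a cell lies at most two levels above a branching node of the dyadic tree spanned by $Y$. This tree has fewer than $|Y|\le3m$ branching nodes.

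For the third kind, let $Me$ be the dyadic maximal function of $|e|$. The number of these cells is at most

$$\sum_x\ \sum_{I\ni x,\ |I|>(c_0\tau/Me(x))^2}|I|^{-1}\ \le\ \frac{2\|Me\|^2}{c_0^2\tau^2}\ \le\ \frac{8\|e\|^2}{c_0^2\tau^2}.$$

Now suppose $I$ is not bad. On at least five eighths, $f$ equals $\bar s_j^\Gamma+e$ plus a polynomial. By Lemma 1, and the equivalence of norms on polynomials, every function in the fitting space has sup norm $\lesssim2^{-j/2}$ times its $\ell_2$ norm on the eighth. The least squares projector therefore has a kernel of size $O(2^{-j})$. So five of the eight estimates err by at most a constant times the mean of $|e|$ on $I$, and so does their median. Property (a) bounds $\Delta_I$.

Finally, for small $c_0$, (5) and (b) show that every kept cell is within distance $\rho$ of a bad cell. ■

***Lemma 3:*** Let $w$ be the sum of all kept details. Then $f-\bar w$ is within distance $O(\tau\sqrt n)$ of a piecewise polynomial with $O(n)$ pieces.

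*Proof:* Only the window matters. Cut it at the points of $Y$ and at the endpoints of the cores of all kept or bad cells. This gives $O(n)$ intervals. Split those shorter than $4L2^{j_0}$ into single points.

For any other interval $\Lambda$, let $j\le J$ be the largest level with $4L2^j\le|\Lambda|$, so that $|\Lambda|\lesssim2^j$. Since $s_j$ is the sum of all details of level at least $j$,

$$f-\bar w=e+(f_\Gamma-\bar s_j^\Gamma)-\sum_{\text{level }j}\bar\Delta_I+\sum_{\substack{\text{level}\ge j\\ \text{not kept}}}\bar d_I-\sum_{\substack{\text{level}<j\\ \text{kept}}}\bar d_I .$$

A support or core used in the cutting either contains $\Lambda$ or misses it. Wavelets of level below $j$ and cores of level at most $j$ are too short to contain it. Thus the second summand, the last sum, and the terms $\bar\Delta_I$ with $I$ bad are polynomials on $\Lambda$.

At each level $i\ge j$, only $O(1)$ cores meet $\Lambda$. By (c), each of the remaining terms with such a core is $O(\tau2^{-i/2})$ on $\Lambda$, and the others are polynomials there. Hence, on $\Lambda$, the function $f-\bar w$ is within distance $\|e\|_{\ell_2(\Lambda)}+O(\tau)$ of a polynomial. Sum the squares over $\Lambda$. ■

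***Lemma 4:*** If $B$ is large enough, the number $Z$ of pairs (round, active cluster) is $O(n)$.

*Proof:* Let $A$ be active, and suppose no edge leaving $A$ is within distance $\rho$ of a bad cell. Sum (5) over $I'\in A$, apply $P_{j_+}$, and group the contributions by the cell $I$.

If the ball of radius $\rho$ about $I$ lies in $A$, then the level of $I$ is strictly between $j_0$ and $j_+$. Its total contribution is $\omega_I$, which $P_{j_+}$ annihilates. If the ball meets $A$ without lying in it, then $I$ is not bad, and its contributions are small by Lemma 2. The details that are not kept are also small. By (b), with $h=h(A)$,

$$|P_{j_+}w_A|_{j_+}\lesssim|A|\,\kappa^h\,\tau2^{-j_-/2}\lesssim(2^{3/2}\kappa)^h\,\tau2^{-j_+/2}.$$

This contradicts (4) when $B$ is large.

So each active cluster opens an edge near a bad cell. There are $O(n)$ such edges. Each is opened in only one round, by at most two clusters. ■

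***Lemma 5:*** The pieces satisfy $\sum_T|T|\lesssim n$. If a piece has $j_->j_0$ and $j_+<J$, then

$$|P_{j_+}w_T|_{j_+}\le B_1^{h(T)}\,\tau2^{-j_+/2}\tag{6}$$

for a constant $B_1$.

*Proof:* The first part adapts the degree count of [14]. Fix a round, and a piece $T$ cut from a cluster formed in that round or later. Contract the clusters present at the start of the round, so that $T$ becomes a tree. Suppose it has at least one edge, and has $a\ge1$ active and $i$ inactive vertices. By the pruning rule, at most four inactive vertices are leaves. The degrees of the active vertices therefore sum to at most

$$2(a+i-1)-(2i-4)\le4a.$$

Any two clusters are nested or disjoint, and deleted clusters are removed entirely. So an active cluster meets at most one such piece. Every edge of a piece left an active cluster when it was opened. Hence $\sum_T(|T|-1)\le4Z$. Each piece contains a kept cell, so there are $O(n)$ pieces.

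For the second part, let $T$ be cut from the inactive cluster $A$. They have the same levels $j_\pm$ and height $h$. The set $A\setminus T$ is a disjoint union of at most $2^{h+1}$ inactive clusters. These and $A$ all satisfy the two level conditions of Step 3, so they all violate (4). Subtracting and using (b) gives (6). ■

For a sequence $v$, define

$$\nu_\tau^a(v)=\sum_\psi\min\{1,\ |\langle v,\psi\rangle|/\tau\},$$

where the sum runs over the wavelets of basis $a$. This functional is subadditive. Thresholding at $\tau$ retains at most $\nu^a_\tau(v)$ wavelets and discards energy at most $\tau^2\nu^a_\tau(v)$.

***Lemma 6:*** Every piece satisfies $\nu_\tau^a(W_T^a)\lesssim|T|$.

*Proof:* Let $T_i$ be the set of cells of $T$ at level $i$. Let $X_i$ be the set of cells of level $i$ that contain a cell of $T$.

Up to the highest level of $T$, every maximal run of consecutive cells in $X_i$ meets $T_i$. To see this, follow a path in $T$ from under the run toward a highest cell. The path stays under the run until it first reaches level $i$. Above the highest level of $T$ there is only one run. A run of $r$ cells has at most $r/2+1$ parents, so

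$$|X_{i+1}|\le\tfrac12|X_i|+|T_i|+1+|T_{i+1}|.$$

It follows that $\sum_{i\le j_+}|X_i|\lesssim|T|+h\lesssim|T|$, where $h=h(T)$.

A wavelet of level $i$ in basis $a$ is orthogonal to $d_I^a$ if $I$ has level above $i$, or if the wavelet misses the core of $I$. Thus $w_T^a$ has $O(|X_i|)$ nonzero coefficients at level $i$, and $O(|T|)$ in all below level $j_+$. This settles the case $j_+\ge J$.

Suppose $j_+<J$ and $j_-=j_0$. Then $W_T^a$ has no coefficients at levels $i\ge j_+$. The two subtracted sequences add $O(1)$ coefficients at each lower level, and $j_+\le j_0+h\lesssim|T|$.

In the remaining case, put $u=P_{j_+}w_T$ and use (c) and (6).

- At a level $i<j_+$, the sequence $\pi^a1_{[x,\infty)}$ has $O(1)$ nonzero coefficients, of size $O(2^{i/2}|u|_{j_+})$.
- At a level $i\ge j_+$, the coefficients of $W_T^a$ equal those of $u^a-\pi^a1_{[x,\infty)}$. This sequence is $O(|u|_{j_+})$ and is supported on an interval of length $O(2^{j_+})$.

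In both ranges we obtain $O(1)$ coefficients per level, each of size $O(\tau B_1^h2^{-|i-j_+|/2})$. Together they contribute $O(h)$ to $\nu_\tau^a$. ■

The last step explains why conditioning plays no role. The tolerance in (4) is exponential in the height, but the cost of representing a geometrically decaying sequence is logarithmic in its size.

*Proof of Theorem 1:* By Lemmas 5 and 6, $\nu_\tau^a(U^a)\lesssim n$. Step 5 therefore retains $O(n)$ wavelets, and $\|U^a-\hat U^a\|^2\lesssim\tau^2n$.

Tails belong to $\mathcal N$, so $\sum_a\pi^a$ has degree less than $q$. Hence $\bar w-\sum_aU^a$ is a piecewise polynomial with $O(n)$ pieces. By Lemma 3, $f-\sum_a\hat U^a$ is at squared distance $O(\tau^2n)$ from a piecewise polynomial $\Pi_0$ with $O(n)$ pieces.

Extend each interval of Step 6, except the last, by one sample. It then contains a knot of $\Pi_0$ or carries more than $\tau^2$ of that squared distance. Each sample lies in at most two extended intervals. So there are $O(n)$ intervals, and $\|f-G\|^2\lesssim\tau^2n$.

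The sequence $(\mathrm{Id}-P_J^1)\Pi$ is a combination of $O(n)$ footprints. Removing these and the retained wavelets from $G$ leaves $\sum_aP_J^aU^a+P_J^1\Pi$. This lies in $\mathcal C$ and takes $O(1)$ atoms. Thus (2) holds.

It remains to count operations. Steps 1 and 2 cost $O(N)$ per level. A cluster active in round $s$ contains a ball of radius $s-1$, so there are at most $J$ rounds. Test (4) costs $O(|A|)$ if one coarsens term by term, by the bound on $\sum_i|X_i|$ in Lemma 6. Clusters are nested to depth $O(J)$, and pruning costs $O(N)$ per depth. Step 5 costs $O(N)$ per level, with tails accumulated by running sums and the possible positions of $\zeta^a$ relative to $x$ chosen once per level. Step 6 costs $O(N)$ with running moments. ■

### E. Refining the Approximation

*Proof of Theorem 2:* Write $\sigma=\sigma_m(f)$.

We first choose $\tau$. Call $\tau$ *feasible* if Algorithm 1 returns at most $3Cm$ atoms, with $C$ from (2). Then $\tau=\|f\|$ is feasible, and every infeasible $\tau$ satisfies $\tau^2m<\sigma^2$.

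The algorithm uses $\tau$ only in comparisons, so parametric search [17] applies. Start from the interval $(0,\|f\|)$ and simulate the algorithm for an unspecified $\tau$ in it. When a comparison has its critical value inside the interval, run the algorithm at that value. Make the value the right endpoint if it is feasible, and the left endpoint otherwise.

At the end, the output is constant on the open interval. If that output is feasible, let $\tau$ tend to the left endpoint in (2). If not, use the output at the right endpoint. Either way we obtain $G$ with $O(m)$ atoms and a residual $R=f-G$ with $\|R\|\lesssim\sigma$. We may assume $R\neq 0$.

We now improve the constant. A *tile* is an interval that covers more than half of a cell of level $j\le J$ containing it. A *tile function* is the restriction to it of some $\bar u$, with $u$ of level $j$.

The sequence $f_\Gamma-G$ has $O(m)$ atoms. Cut a window of length $O(N)$ containing the support of $R$ at the multiples of $N$, at the knots of these atoms, and at the endpoints of their wavelet supports. On each resulting interval $\Lambda$, only wavelets whose support contains $\Lambda$ are present. So $f_\Gamma-G$ agrees on $\Lambda$ with some $\bar u$ of a level $j$ with $2^j\gtrsim|\Lambda|$. Any interval inside a cell splits into at most two tiles, at the midpoint of the smallest cell containing it. Hence, on the window, $f_\Gamma-G$ is a sum of $O(m)$ tile functions with disjoint supports.

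Dynamic programming over segmentations finds the best approximant of $R$ of this form, $F=\sum_lF_l$. It satisfies $\|R-F\|\le\sigma$ and $\|F\|\le\|R\|$.

A tile of level below $j_0$ has $O(1)$ points, so its function is a piecewise polynomial with $O(1)$ pieces. On any other tile, of level $j$, Lemma 1 writes $F_l$ as a polynomial plus $\sum_av_l^a$. Here $v_l^a$ is the restriction of an element of $V_j^a$, and $\|v_l^a\|_\infty\lesssim2^{-j/2}\|F_l\|$. In basis $a$, the sequence $v_l^a$ has $O(1)$ nonzero coefficients at each level $i$, of size $O(2^{-|i-j|/2}\|F_l\|)$.

Put $\theta=\eta\|R\|/\sqrt m$ with $0<\eta<1/2$. By concavity of the logarithm,

$$\nu_\theta^a\Big(\sum_lv_l^a\Big)\lesssim\sum_l\Big(1+\log\big(1+\|F_l\|/\theta\big)\Big)\lesssim m\log(1/\eta).$$

Threshold each of these $p$ sums at $\theta$. The piecewise polynomial part and the coarse parts take $O(m)$ further atoms. This approximates $F$ with $O(m\log(1/\eta))$ atoms and error $O(\eta\sqrt{\log(1/\eta)}\,\sigma)$. Taking $\eta$ to be a small multiple of $\epsilon^2$ and adding the atoms of $G$ proves (3). ■

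## IV. Approximations with Signal-Independent Weights

Let $p=q=1$, as in [1], and write $g_t=g_{t,0}$. Weighted-BPDN minimizes $\frac12\|f-D\mathbf b\|^2+\gamma\sum_i|b_i|/w_i$.

A footprint is a combination of $O(\log N)$ wavelets. So wavelet thresholding alone reaches $\sigma_m(f)$ with $O(m\log N)$ terms. Fixed weights cannot improve this factor.

***Theorem 3:*** There is $c>0$ such that the following holds for all large $N$. For any positive weights, there is a signal $f$ with $\sigma_2(f)\le N^{-1/4}$ on which:

1. Weighted-OMP has error at least $N^{-1/8}$ during its first $c\log N$ steps.
2. For every $\gamma>0$, every Weighted-BPDN minimizer with at most $c\log N$ atoms has error at least $N^{-1/8}$.

*Proof:* Absorb the normalization of the atoms into the weights. Put $K=\lfloor c\log N\rfloor$, $\ell=\lfloor N^{1/8}\rfloor$ and $M=\lceil\log^3N\rceil$.

Place $M+2$ equally spaced intervals of length $\ell$ in $[0,N)$. Let $\Lambda$ be the one whose largest footprint weight is smallest, and let $t$ be its center. In the other intervals, let $t_0<\dots<t_M$ be positions of largest footprint weight. Let $\mathcal Z$ be the span of the $M$ indicators of the blocks $[t_i,t_{i+1})$, with orthogonal projector $P_{\mathcal Z}$.

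Take $f=\delta_t+z$, where $z\in\mathcal Z$ and $\|z\|=\frac12N^{-1/4}$. Since $\delta_t=g_t-g_{t+1}+P_J\delta_t$ and $\|P_J\delta_t\|\lesssim N^{-1/2}$, we have $\sigma_2(f)\le N^{-1/4}$.

Let $G$ be any combination of $K$ atoms, and put $r=f-G$. Then $P_{\mathcal Z}(r-P_Jr)-z$ lies in one of $(CN)^K$ subspaces of $\mathcal Z$, each of dimension $K+O(1)$ and independent of $z$. A uniformly random $z$ on the sphere lies within $\|z\|/2$ of one given such subspace with probability $e^{-\Omega(M)}$. We can therefore fix $z$ so that

$$\|P_{\mathcal Z}(r-P_Jr)\|\ge\tfrac14N^{-1/4}\quad\text{for every such }G.\tag{7}$$

We claim that no such residual with $\|r\|\le2$ satisfies

$$|\langle r,g_{t_i}\rangle|\le2\sqrt\ell\qquad(0\le i\le M).\tag{8}$$

Indeed, $g_{t_i}-g_{t_{i+1}}=(\mathrm{Id}-P_J)1_{[t_i,t_{i+1})}$, and the blocks have length $\gtrsim N/M$. So (8) would make the left side of (7) $O(M\sqrt{\ell/N})$, which is too small.

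Both algorithms have $\|r\|\le\|f\|\le2$. For $s,s'\in\Lambda$ we have $\|g_s-g_{s'}\|\le\sqrt\ell$. Suppose Weighted-OMP selects $g_{s'}$ after $g_s$. At that step $r\perp g_s$, so $|\langle r,g_{s'}\rangle|\le2\sqrt\ell$. Since $w_{t_i}\ge w_{s'}$, the selection rule gives (8).

Suppose instead that a Weighted-BPDN minimizer uses $g_s$ and $g_{s'}$ with opposite signs. Its optimality conditions give $\gamma/w_s\le2\sqrt\ell$ and $|\langle r,g_{t_i}\rangle|\le\gamma/w_{t_i}\le\gamma/w_s$. Again (8) follows.

Thus, for both algorithms, the footprints of $G$ located in $\Lambda$ all have the same sign. We show that $v=\delta_t-G$ is then large.

Choose a level $j\ge j_0$ with $8\cdot2^j\le\ell$ as follows. Let $\Omega$ be the union of the level-$j$ cell containing $t$ and its two neighbors. We require that every knot of $G$ in $\Omega$, and every wavelet of $G$ of level below $j$ that meets $\Omega$, lie within distance $2^j/16$ of $t$. Each atom excludes $O(1)$ levels, so such a $j$ exists when $c$ is small.

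On $\Omega$, the sequence $G$ is the sum of these fine wavelets, an element $u\in V_j$, and a monotone step function $\chi$. Put $\eta=2^{-j/2}\|v\|$. Each of the three cells has an eighth on which $v=-u-\text{const}$. By Lemma 1, $u$ is within $O(\eta)$ of a single constant on $\Omega$.

It follows that $u+\chi=O(\eta)$ on the first and last eighths of $\Omega$. By monotonicity this holds on all of $\Omega$. The fine wavelets have zero sum, so

$$1=\sum_{x\in\Omega}(v+u+\chi)(x)\lesssim2^{j/2}\|v\|.$$

Hence $\|v\|\gtrsim\ell^{-1/2}\ge N^{-1/16}$, and $\|f-G\|\ge\|v\|-\|z\|\ge N^{-1/8}$ for large $N$. ■

## V. Conclusions

Over unions of wavelet bases and footprints, the *a priori* information needed for near-best approximation can always be computed from the signal. The guarantee is uniform over signals, although the coherence tends to one and the dictionary has short linear dependencies. Theorem 3 shows that adapting the weights to the signal is necessary for Weighted-OMP and Weighted-BPDN, as [1] argued on the basis of experiments.

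The constants have not been optimized, and no numerical advantage is claimed at moderate $N$. The proof uses the fact that singularities in one dimension are points. It remains open whether $(1+\epsilon)m$ atoms suffice in polynomial time, and whether a similar result holds for images, whose singularities are curves.

## Appendix

*Proof of Lemma 1:* We first work on $\mathbb R$. Let $\mathcal V^a$ be the space of all combinations of integer translates of $\varphi^a$.

*The translates of $\varphi^1,\dots,\varphi^p$ satisfy no finite linear relation.* The argument is the standard one for dissimilar hypergeometric terms [18]. A relation gives $\sum_aF_a=0$, where $F_a(\xi)=r_a(e^{-i\xi})\hat\varphi^a(\xi)$ and the $r_a$ are Laurent polynomials. Choose one with the fewest nonzero terms. There are at least two.

The refinement equations give $F_a(2\xi)=\rho_a(e^{-i\xi})F_a(\xi)$ with $\rho_a$ rational, so $\sum_a\rho_aF_a=0$. By minimality, the $\rho_a$ coincide. A ratio $F_a/F_{a'}$ is then meromorphic and invariant under $\xi\mapsto2\xi$, and its Laurent series at zero shows that it is constant. Thus $\hat\varphi^a/\hat\varphi^{a'}$ is periodic, and the two multiresolution analyses coincide. This is a contradiction.

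*If $u^a\in\mathcal V^a$ and $\sum_au^a=0$ on an open interval $O$, then each $u^a$ is a polynomial of degree less than $q_a$ on $O$.* Vanishing of the sum on $[k,k+1]$ is equivalent to a condition $(\mathbf M(S)\mathbf c)_k=0$. Here $\mathbf c$ is the sequence of coefficients, $S$ is the shift, and $\mathbf M$ is a fixed polynomial matrix with $p$ columns.

There is no finitely supported solution, so $\mathbf M$ has a nonzero $p\times p$ minor $d$. Multiplying by the adjugate gives $d(S)\mathbf c^a=0$ wherever the sum vanishes, apart from a bounded margin.

Apply this at each finer scale $h=2^{-i}$, and let $S_h$ denote translation by $h$. Then $d(S_h)u^a=0$ on $O$, apart from a margin $O(h)$. Let $r$ be the order of vanishing of $d$ at $1$. In the sense of distributions, $h^{-r}d(S_h)$ tends to a nonzero multiple of the $r$th derivative. So $u^a$ is a polynomial of some degree on $O$.

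This polynomial is orthogonal to all fine wavelets of basis $a$ supported in $O$. If its degree were at least $q_a$, these inner products would form a nonzero polynomial in the translation index, which cannot vanish at arbitrarily many consecutive indices.

*Identification of the active coefficients.* We use local linear independence [19]: if $\sum_kc_k\varphi^a(\cdot-k)$ vanishes on an open interval $O$, then $c_k=0$ whenever $(k,k+L_a)$ meets $O$.

Suppose $\sum_au^a$ equals a polynomial $\pi$ on an open subinterval of $(0,1)$. Absorb $\pi$ into $u^1$ and apply the previous statement. Each $u^a$ then agrees on that subinterval with a polynomial belonging to $\mathcal V^a$. By local linear independence, the coefficients active on $(0,1)$ are those of an element of the continuous analogue $\mathcal N_\infty$ of $\mathcal N$.

Consequently, for each eighth $E$ of $(0,1)$, the quadratic form $\min_\pi\int_E|\sum_au^a-\pi|^2$ in the active coefficients has kernel exactly $\mathcal N_\infty$.

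*Passage to the discrete bases.* Since $\varphi^a$ is continuous, $2^{j/2}\varphi^a_{j,k}(x)-\varphi^a(2^{-j}x-k)$ tends to zero uniformly [20, Sec. 6.5]. Write polynomials in the variable $2^{-j}x$. The discrete quadratic forms then converge to the continuous ones, and the coefficient maps of $\mathcal N$ converge to that of $\mathcal N_\infty$.

The coefficients of a polynomial in $\mathcal V^a$ form a polynomial in $k$ of the same degree. Continuity gives $L_a\ge3$, and $L_a+1\ge2q_a$ [20], so $L_a-1\ge q_a$. Hence the limiting coefficient map is injective even on the $L_a-1$ indices shared by two adjacent cells. This proves part 2 for large $j$.

The discrete forms vanish on $\mathcal N$. By convergence, they are uniformly positive definite on its orthogonal complement for large $j$. This proves part 1. ■
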